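\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\claim}[1]{\medskip\noindent\textbf{Claim #1:}}

\begin{document}

\title[]{Complex transportation problems and the values of Kantorovich norms}
\author{Claude}
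\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Kantorovich norms with coefficients in a subfield of $\C$, on finite metric spaces with rational distances. A positive number is the norm of a vector with coefficients in $\Q(i)$ if and only if its square $\beta$ is algebraic, is the largest of its real conjugates, and is a sum of two squares in $\Q(\beta)$. Each such value is realized on an ultra-metric space, by a problem whose unique optimal plan generates $\Q(i,\beta)$. Every real number field occurs as $\Q(\beta)$. We deduce an archimedean counterpart of the Min-attaining Theorem of Megrelishvili and Shlossberg: the infimum is always attained over $\F\subseteq\C$ if and only if $\F\subseteq\R$, or $\F$ is algebraically closed and invariant under complex conjugation.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Kantorovich norm of a balanced distribution of supplies and demands is the infimum of the costs of its transportation plans. For real data an optimal plan can be obtained from the supplies and demands by additions and subtractions alone. Megrelishvili and Shlossberg \cite{MS} proved that the same holds for their Kantorovich ultra-norm, over any non-archimedean (NA) valued field and on any ultra-metric space. This is their Min-attaining Theorem. In an appendix they show that the infimum need not be attained over the archimedean field $\Q(i)$, because the Fermat--Torricelli point of $0,1,i$ lies outside this field.

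That example is repaired by adjoining $\sqrt3$. We ask how far $\Q(i)$ must be enlarged to repair all examples, and which numbers can be the optimal cost. The questions are stated in Section \ref{s:norm}, and we answer both.

In Section \ref{s:conj} we find two restrictions on the cost (Theorem \ref{t:nec}). Suppose that the distances are rational and that $u\ne0$ has coefficients in $\Q(i)$. Then $\beta=\|u\|^2$ is algebraic and
\begin{equation}\label{e:intro}
\beta'\le\beta\ \text{ for every real conjugate }\beta'\text{ of }\beta,\qquad
\beta=a^2+b^2\ \text{ with }a,b\in\Q(\beta).
\end{equation}
For instance, the norm never equals $\sqrt2-1$ or $\sqrt3$.

Our main result, Realization Theorem \ref{t:real}, says that there are no other restrictions. If $\beta>0$ has degree $N$ and satisfies (\ref{e:intro}), then $\beta=\|u\|^2$ for a vector $u$ on an ultra-metric space with $4N+1$ points and integer distances. The optimal plan of $u$ is unique and its entries generate $\Q(i,\beta)$ over $\Q(i)$. Every real number field arises as $\Q(\beta)$ (Corollary \ref{c:fields}). We prove these results with $\Q(i)$ replaced by $K(\sqrt{-D})$, where $K$ is any subfield of $\R$ and $D$ is a positive integer.

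The proof has three parts. In Section \ref{s:but} we construct ultra-metric spaces on which the norm of certain vectors is a critical value of the modulus of a rational function on the unit circle. In Section \ref{s:crit} we prescribe further critical values, real and complex. In Section \ref{s:real} we perturb the data so that the corresponding critical points become Galois conjugates of one another.

In Section \ref{s:min} we determine the subfields of $\C$ over which the infimum is always attained (Theorem \ref{t:min}). Apart from the subfields of $\R$, they are the algebraically closed subfields invariant under conjugation. So all algebraic numbers have to be adjoined to $\Q(i)$, even if one considers only ultra-metric spaces with integer distances.

The closest earlier results known to us concern the algebraic complexity of optimization problems. Bajaj \cite{Baj} proved that the Fermat--Weber problem is in general not solvable by radicals. Nie and Ranestad \cite{NR} computed the algebraic degree of generic second order cone programs. Meroni, Reinke and Wang \cite{MRW} determined the degree of the squared Wasserstein distance between the root distributions of two rational polynomials. These works do not characterize the numbers or the fields that occur. Petrache and Z\"ust \cite{PZ} studied transportation with coefficients in a normed abelian group, and noted that optimal plans exist when closed balls are compact.

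The first condition in (\ref{e:intro}) recalls Lind's characterization of the spectral radii of primitive integer matrices \cite{Lind}, although here the non-real conjugates are unrestricted. Corollary \ref{c:fields} is in the spirit of the universality theorems for planar frameworks and linkages \cite{Mae,KM}, which we do not use. We do use the crossed parallelogram linkage and the fact that it transmits rotation by a M\"obius map; see Tabachnikov and Tsukerman \cite{TT}, who call it the Darboux butterfly. Certifying an extremal configuration by a positive stress is a standard idea of rigidity theory \cite{Con}.

\section{Kantorovich norm over subfields of $\C$}\label{s:norm}

\subsection{Preliminaries}
All metric spaces are finite. Subfields of $\C$ carry the usual absolute value, and $\T$ is the unit circle. For a field $\F\subseteq\C$ let $L^0_\F(X)$ be the space of formal sums $u=\sum_{x\in X}\lambda_xx$ with $\lambda_x\in\F$ and $\sum\lambda_x=0$. The \emph{Kantorovich norm} is
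\begin{equation}\label{e:norm}
\|u\|=\inf\Big\{\sum_j|\rho_j|d(a_j,b_j):\ u=\sum_j\rho_j(a_j-b_j),\ \rho_j\in\F,\ a_j,b_j\in X\Big\}.
\end{equation}

A \emph{plan} of $u$ is a complex matrix $c=(c_{xy})$ with $c_{xy}=-c_{yx}$ and $\sum_yc_{xy}=\lambda_x$ for all $x$. Its cost is
$$\cost(c)=\sum_{\{x,y\}}|c_{xy}|d(x,y),$$
where the sum runs over unordered pairs. Collecting terms in (\ref{e:norm}), we see that $\|u\|$ is the infimum of the costs of plans with entries in $\F$.

If $\F\not\subseteq\R$, then $\F$ is dense in $\C$, so these plans are dense among all plans of $u$. If $\F\subseteq\R$, they are dense among the real plans, and taking real parts does not increase the cost. Hence $\|u\|$ does not depend on $\F$. A plan of cost $\|u\|$ is called \emph{optimal}. Optimal plans exist by compactness, and the infimum in (\ref{e:norm}) is attained exactly when one of them has its entries in $\F$.

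For every function $f:X\to\C$ and every plan $c$ of $u$ we have
\begin{equation}\label{e:pair}
\langle u,f\rangle:=\sum_x\overline{\lambda_x}f(x)=\sum_{\{x,y\}}\overline{c_{xy}}\,(f(x)-f(y)).
\end{equation}
A pair of distinct points is \emph{tight} for $f$ if $|f(x)-f(y)|=d(x,y)$. Given a set $E$ of pairs, define the $\R$-linear map
$$S_f:\R^E\to L^0_\C(X),\qquad S_f(t)=\sum_{\{x,y\}\in E}t_{xy}(f(x)-f(y))(x-y).$$
We call the numbers $t_{xy}=t_{yx}$ \emph{weights}. The next lemma is the usual duality (compare \cite[Theorem 2.2.2]{Wea}).

\begin{lemma}\label{l:dual}\
\begin{enumerate}
\item For every $u$ there is a $1$-Lipschitz $f:X\to\C$ with $\re\langle u,f\rangle=\|u\|$. For every such $f$ and every optimal plan $c$,
\begin{equation}\label{e:slack}
f(x)-f(y)=d(x,y)\,c_{xy}/|c_{xy}|\quad\text{whenever }c_{xy}\ne0 .
\end{equation}
\item Let $f$ be $1$-Lipschitz, let $E$ be the set of its tight pairs, and suppose that $S_f$ is injective. If $u=S_f(t)$ with non-negative weights, then $\|u\|=\langle u,f\rangle$. The only optimal plan of $u$ is $c_{xy}=t_{xy}(f(x)-f(y))$ on $E$, with $c_{xy}=0$ elsewhere.
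\end{enumerate}
\end{lemma}
\begin{proof}
(1) By the Hahn--Banach theorem, some $\R$-linear functional of norm at most $1$ on $L^0_\C(X)$ takes the value $\|u\|$ at $u$. Write it as $\re\langle\cdot,f\rangle$. Testing it on the vectors $\rho(x-y)$, $\rho\in\T$, shows that $f$ is $1$-Lipschitz. Each term on the right of (\ref{e:pair}) then has real part at most $|c_{xy}|d(x,y)$. For an optimal plan all these inequalities are equalities, which gives (\ref{e:slack}).

(2) By (\ref{e:pair}) every plan costs at least $\re\langle u,f\rangle$, and the given plan costs exactly $\langle u,f\rangle$. By (\ref{e:slack}) every optimal plan comes from weights $t'$ with $S_f(t')=u$, and so $t'=t$.
\end{proof}

We use the Tarski--Seidenberg principle in the following form \cite[Chapter 5]{BCR}. If $R$ is a real closed subfield of $\R$, then every non-empty semialgebraic subset of $\R^n$ defined over $R$ meets $R^n$.

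\subsection{Formulation of the problems}

\begin{quest}\label{q:1}
For which fields $\F\subseteq\C$ is the infimum in (\ref{e:norm}) attained for every space $X$ with rational distances and every $u\in L^0_\F(X)$?
\end{quest}

\begin{quest}\label{q:2}
Which numbers are norms of vectors $u\in L^0_{\Q(i)}(X)$, where $X$ has rational distances?
\end{quest}

We restrict the distances because otherwise arbitrary real numbers can be fed into the problem through the metric (Remark \ref{r:realdist}).

\section{Conjugates of a Kantorovich norm}\label{s:conj}

\begin{notation}
In Sections \ref{s:conj}--\ref{s:real} we fix a field $K\subseteq\R$ and a positive integer $D$. We put $\theta=\sqrt{-D}$ and $\F=K(\theta)$. All embeddings of fields are over $K$, and so are all Galois conjugates.
\end{notation}

\begin{defi}\label{d:adm}
A number $\alpha>0$ is \emph{admissible} if $\beta=\alpha^2$ is algebraic over $K$ and
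\begin{enumerate}
\item[(A1)] $\beta$ is the largest real root of its minimal polynomial over $K$;
\item[(A2)] $\beta=a^2+Db^2$ for some $a,b\in K(\beta)$.
\end{enumerate}
\end{defi}

Note that (A2) makes all real conjugates of $\beta$ positive.

\begin{thm}\label{t:nec}
Let $X$ be a metric space with distances in $K$, and let $0\neq u\in L^0_\F(X)$. Then $\alpha=\|u\|$ is admissible.
\end{thm}
\begin{proof}
Consider the pairs $(c,f)$ in which $c$ is a plan of $u$, $f$ is $1$-Lipschitz and $\re\langle u,f\rangle=\cost(c)$. They form a non-empty semialgebraic set defined over the real closure of $K$ in $\R$. So we can choose such a pair with all values algebraic over $K$. The plan $c$ is optimal.

Let $E$ be the set of pairs with $c_{xy}\ne0$. For $\{x,y\}\in E$ write $f(x)-f(y)=a_{xy}+b_{xy}\theta$ with real $a_{xy},b_{xy}$. These real numbers generate a finite extension $M\subseteq\R$ of $K$. Subtracting a constant from $f$ on each component of the graph $(X,E)$, we obtain a function $g:X\to M(\theta)$ with the same differences along $E$. By (\ref{e:pair}), $\alpha=\re\langle u,g\rangle\in M$.

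Let $\sigma:M\to\R$ be an embedding, extended by $\sigma\theta=\theta$. It commutes with complex conjugation and fixes the distances and the coefficients of $u$. By (\ref{e:slack}), all pairs of $E$ are therefore tight for $\sigma\circ g$. Apply (\ref{e:pair}) to this function and to the \emph{original} plan $c$:
$$\sigma\alpha=\re\langle u,\sigma\circ g\rangle=\sum_{\{x,y\}\in E}\re\big(\overline{c_{xy}}\,\sigma(g(x)-g(y))\big).$$
Each term has absolute value at most $|c_{xy}|d(x,y)$, so $|\sigma\alpha|\le\alpha$. In view of (\ref{e:slack}), the equality case reads, for either choice of sign,
\begin{equation}\label{e:sign}
\sigma\alpha=\pm\alpha\ \Longrightarrow\ \sigma a_{xy}=\pm a_{xy},\ \ \sigma b_{xy}=\pm b_{xy}\quad\forall\{x,y\}\in E .
\end{equation}
In particular, the identity is the only real embedding of $M$ which fixes $\alpha$. Non-real embeddings come in pairs, so $m=[M:K(\alpha)]$ is odd. It follows that every real embedding of $K(\alpha)$ extends to a real embedding of $M$. Hence $|\alpha'|\le\alpha$ for every real conjugate $\alpha'$ of $\alpha$.

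We verify (A2) for $\beta=\alpha^2$. It is trivial if $\alpha\in K(\beta)$. Otherwise $\alpha\mapsto-\alpha$ is an automorphism of $K(\alpha)$. Extend it to a real embedding $\sigma$ of $M$. By (\ref{e:sign}), $\sigma$ is an automorphism of $M$ of order two. Its fixed field $M_0$ has degree $m$ over $K(\beta)$. For $\{x,y\}\in E$ the number $\gamma=\alpha(g(x)-g(y))/d(x,y)$ lies in $M_0(\theta)$, and $\gamma\bar\gamma=\beta$. Its field norm $\gamma_1\in K(\beta,\theta)$ satisfies $\gamma_1\bar\gamma_1=\beta^m$. So $\gamma_1\beta^{-(m-1)/2}\in K(\beta,\theta)$ has squared modulus $\beta$, which is (A2).

Finally, let $\beta'$ be a real conjugate of $\beta$. It is the square of a conjugate $\alpha'$ of $\alpha$. By (A2) we have $\beta'>0$, so $\alpha'$ is real and $\beta'\le\beta$.
\end{proof}

\begin{example}
Let $K=\Q$ and $D=1$. The numbers $\sqrt2+1$, $\sqrt3+1$ and $\sqrt[3]2$ are admissible. The number $\sqrt2-1$ violates (A1), while $\sqrt3$ and $\sqrt[4]2$ violate (A2). For $D=3$ the number $\sqrt3$ is admissible. It is computed in \cite[Appendix]{MS} as the cost of the three cube roots of unity placed on an equilateral triangle.
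\end{example}

\section{Butterfly spaces}\label{s:but}

\subsection{The construction}
Choose a rational number $0<\kappa<\frac12$ and put $\omega=\kappa+i\sqrt{1-\kappa^2}\in\T$. Choose $z\in\T$ with $\re z>\kappa$ and $|z-\omega|<1$. For a small $\delta_0>0$, to be specified in Lemma \ref{l:tight}, let
$$J=\{\omega+i\delta:\ 0<\delta<\delta_0\}.$$
Every $p\in J$ satisfies $|p|=|p-2\kappa|>1$.

\begin{defi}
Let $P\subset J$ have $n$ elements. The \emph{butterfly space} $X_P$ consists of a block $\{x_0,y_0,w\}$ of height $1$ and, for each $p\in P$, a block $\{x_p,y_p\}$ of height $|p|$. We set $d(x_0,w)=2\kappa$. All other distances inside a block equal $1$. The distance between points of different blocks is the larger of the two heights.
\end{defi}

This is an ultra-metric space with $2n+3$ points. Call $p\in J$ \emph{rational} if $p\in\Q(\theta)$ and $|p|\in\Q$. Writing $p=\kappa+y\theta$ and $|p|=x$, we see that such points come from the rational points of the conic $x^2-Dy^2=\kappa^2$. The conic contains $(\kappa,0)$, so rational points are dense in $J$. If all points of $P$ are rational, then $X_P$ has rational distances.

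Put
$$m_p(\zeta)=\frac{p-\zeta}{\bar p\zeta-1}.$$
For complex $\zeta$ different from the poles $1/\bar p$, $p\in P$, define $f_\zeta:X_P\to\C$ by
\begin{gather*}
f_\zeta(x_0)=0,\qquad f_\zeta(y_0)=\zeta,\qquad f_\zeta(w)=2\kappa,\\
f_\zeta(x_p)=p,\qquad f_\zeta(y_p)=p+m_p(\zeta)=\frac{(|p|^2-1)\zeta}{\bar p\zeta-1}.
\end{gather*}
A direct computation gives
\begin{equation}\label{e:wing}
f_\zeta(y_p)-f_\zeta(x_p)=m_p(\zeta),\qquad f_\zeta(y_p)-f_\zeta(y_0)=\bar p\zeta\, m_p(\zeta).
\end{equation}
Let $E$ consist of the $4n+2$ pairs
$$\{x_0,w\},\ \{x_0,y_0\},\qquad \{x_0,x_p\},\ \{w,x_p\},\ \{x_p,y_p\},\ \{y_0,y_p\}\quad(p\in P).$$
Since $|m_p|=1$ on $\T$, all these pairs are tight for $f_\tau$ whenever $\tau\in\T$. Geometrically, the quadrilaterals $x_0y_0y_px_p$ are crossed parallelograms driven by the common crank $x_0y_0$. We write $S_\tau:\R^E\to L^0_\C(X_P)$ for $S_{f_\tau}$.

\begin{lemma}\label{l:tight}
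If $\delta_0$ is small enough, then the following holds for every finite $P\subset J$. For all $\tau\in\T$ sufficiently close to $z$, the function $f_\tau$ is $1$-Lipschitz, its set of tight pairs is $E$, and $S_\tau$ is injective.
\end{lemma}
\begin{proof}
By continuity it suffices to consider $\tau=z$. We show that every pair outside $E$ is strictly contracted. For $\{w,y_0\}$ we have $|z-2\kappa|^2=1-4\kappa(\re z-\kappa)<1$.

Put $q_p=f_z(y_p)=(|p|^2-1)/\overline{(p-z)}$. As $\delta_0\to0$ we have $p\to\omega$ and $q_p\to0$, uniformly on $J$. So the image distances of the pairs
$$\{y_0,x_p\},\quad\{w,y_p\},\quad\{x_0,y_p\},\quad\{x_p,x_{p'}\},\quad\{y_p,y_{p'}\}$$
tend to $|z-\omega|$, $2\kappa$, $0$, $0$, $0$. These limits are less than $1$, while the distances in $X_P$ are at least $1$.

There remain the pairs $\{x_p,y_{p'}\}$ with $p\ne p'$. Since $2\re\frac{\omega}{\omega-z}=1$, for small $\delta_0$ we get
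$$|p-q_{p'}|^2=|p|^2-(|p'|^2-1)(1+o(1))<|p|^2\le d(x_p,y_{p'})^2 .$$

As $z\ne\pm\omega$, we may also assume that $\bar pz\notin\R$ on $J$. Let $S_z(t)=0$. The two numbers in (\ref{e:wing}) are independent over $\R$, so the coefficient of $y_p$ shows that both weights at $y_p$ vanish. The numbers $p$ and $p-2\kappa$ are independent too, so the remaining weights at $x_p$ vanish. The coefficients of $y_0$ and $w$ now give $t=0$.
\end{proof}

From now on $\delta_0$ is chosen as in this proof.

\subsection{Computing the norm}
For $u\in L^0_\C(X_P)$ consider the rational function
$$G_u(\zeta)=\langle u,f_\zeta\rangle .$$
The map $u\mapsto G_u$ is conjugate-linear. If $u=S_\tau(t)$ with $\tau\in\T$, then by (\ref{e:pair})
\begin{equation}\label{e:G}
G_u(\zeta)=\sum_{\{x,y\}\in E}t_{xy}\,\overline{(f_\tau(x)-f_\tau(y))}\,(f_\zeta(x)-f_\zeta(y)).
\end{equation}

\begin{lemma}\label{l:G}\
\begin{enumerate}
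\item The functions $G_u$ are exactly the quotients $Q(\zeta)/\prod_{p\in P}(\bar p\zeta-1)$, where $Q$ is a polynomial of degree at most $n+1$. The vectors with $\lambda_{y_p}=0$, for a fixed $p$, give the corresponding space for $P\setminus\{p\}$.
\item For $\tau\in\T$ close to $z$, the image of $S_\tau$ is
$$\{u:\ G_u(\tau)\in\R,\ \ \tau G_u'(\tau)\in\R\}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The coefficients of $u$ away from $x_0$ are arbitrary, and $f_\zeta(x_0)=0$. So $G_u$ runs over the span of $1$, $\zeta$ and the $m_p$. Each $m_p$ has a simple pole at $1/\bar p$. Now use partial fractions.

(2) Let $u=S_\tau(t)$. By (\ref{e:G}), $G_u(\tau)=\sum t_{xy}d(x,y)^2$ is real. For $\{x,y\}\in E$ the function $h(\zeta)=f_\zeta(x)-f_\zeta(y)$ has constant modulus on $\T$. Differentiating along $\T$ gives $\overline{h(\tau)}\,\tau h'(\tau)\in\R$, so $\tau G_u'(\tau)$ is real. By (1) the two conditions are independent. They define a real subspace of dimension $2(2n+2)-2=|E|$, and $S_\tau$ is injective.
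\end{proof}

Call a vector \emph{positive} if it equals $S_z(t)$ with all weights strictly positive.

\begin{prop}\label{p:local}
Let $u_0$ be positive, and let $(u,\tau)\in L^0_\C(X_P)\times\T$ be sufficiently close to $(u_0,z)$. Put $\gamma=G_u(\tau)$ and suppose that $\tau G_u'(\tau)/\gamma\in\R$. Then $\|u\|=|\gamma|$, and $u$ has a unique optimal plan. It is supported on $E$, where
\begin{equation}\label{e:plan}
c_{xy}=t_{xy}\,\bar\gamma\,(f_\tau(x)-f_\tau(y)),\qquad S_\tau(t)=u/\bar\gamma .
\end{equation}
\end{prop}
\begin{proof}
Write $u_0=S_z(t^0)$. The number $\gamma$ is close to $G_{u_0}(z)>0$. We have $G_{u/\bar\gamma}=G_u/\gamma$, so Lemma \ref{l:G}.2 gives $u/\bar\gamma=S_\tau(t)$ for some $t$. The injective maps $S_\tau$ have left inverses which depend continuously on $\tau$. Hence $t$ is close to $t^0/G_{u_0}(z)$, and all its weights are positive. By Lemmas \ref{l:tight} and \ref{l:dual}.2, the vector $u/\bar\gamma$ has norm $1$ and a unique optimal plan. Multiply this plan by $\bar\gamma$.
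\end{proof}

\section{Prescribed critical values}\label{s:crit}

For a rational function $G$ put $G^*(\zeta)=\overline{G(1/\bar\zeta)}$. The rational function
$$H_u=G_uG_u^*$$
satisfies $H_u^*=H_u$ and equals $|G_u|^2$ on $\T$. If $u$ is positive and $G_u(z)=1$, then $0\le H_u\le1$ on $\T$ by (\ref{e:G}). We show that any numbers between $0$ and $1$, together with any non-real numbers, can be made critical values of $H_u$.

\begin{prop}\label{p:crit}
Let $1>\beta_1>\dots>\beta_r>0$, let $\beta_{r+1},\dots,\beta_{r+s}\in\C\setminus\R$, and let $n\ge r+2s$. There exist a butterfly space $X_P$, where $P$ consists of $n$ rational points, a positive vector $u$ with $G_u(z)=1$, and points $\zeta_k\notin\{1/\bar p:p\in P\}$ such that
$$H_u(\zeta_k)=\beta_k,\qquad H_u'(\zeta_k)=0\qquad(1\le k\le r+s).$$
Here $|\zeta_k|=1$ for $k\le r$, and $0<|\zeta_k|<1$ for $k>r$.
\end{prop}
\begin{proof}
We may assume that $r+s>0$. Let $v=(v_k)$ range over a closed ball $\mathcal B\subset\R^r\times\C^s$ centered at $v^0=(\beta_k)$. We shrink this ball finitely many times. First we construct model functions $h_{k,v}$ with critical value $v_k$. Then we show that a single function $H_u$ approximates all of them, in different local coordinates.

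Put $A_0=1$ and, for $1\le k\le r$,
$$t_k=\frac{|A_{k-1}|^2-v_k}{2(\re A_{k-1}+\sqrt{v_k})},\qquad C_k=A_{k-1}-t_k,\qquad A_k=C_k+t_k\bar\omega^2 .$$
In the limiting case $\omega=i$, $v=v^0$, and with $\beta_0=1$, these formulas give
$$A_k=\sqrt{\beta_k},\qquad t_k=\tfrac12\big(\sqrt{\beta_{k-1}}-\sqrt{\beta_k}\big),\qquad C_k=\tfrac12\big(\sqrt{\beta_{k-1}}+\sqrt{\beta_k}\big).$$
By continuity we can fix a small rational $\kappa>0$ and a ball $\mathcal B$ on which the formulas make sense and
$$t_k>0,\qquad\re C_k>0,\qquad t_1+\dots+t_r<\tfrac12 .$$
Fix $z$ and $J$ for this $\kappa$ as in Section \ref{s:but}. For $k\le r$ define
$$\psi(\xi)=\frac{\xi-\bar\omega}{\xi-\omega},\qquad g_{k,v}=C_k+t_k\psi,\qquad h_{k,v}(\xi)=g_{k,v}(\xi)\,\overline{g_{k,v}(\bar\xi)}$$
on $\Omega_k=\C\setminus\{0,\omega,\bar\omega\}$.

Next let $k>r$. The map $p\mapsto m_p(z)=\bar z(p-z)/\overline{(p-z)}$ is injective on $J$, because $z$ is not on the line containing $J$. So we can choose distinct points $p_k\in J$ such that
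$$\frac{\beta_k-1}{R_k}\notin\R,\qquad\text{where }R_k=\frac{|p_k|^2-1}{i\,m_{p_k}(z)} .$$
After shrinking $\mathcal B$ we can write $(v_k-1)/R_k=(a_k+ib_k)^2$, where $a_k,b_k$ are non-zero reals depending continuously on $v$. Define
$$h_{k,v}(\xi)=1+R_k\Big(\frac{a_k^2}{\xi}+\frac{b_k^2}{\xi-1}\Big)\quad\text{on }\Omega_k=\C\setminus\{0,1\}.$$

\claim{1} Each $h_{k,v}'$ has a simple zero $\xi_k(v)\in\Omega_k$, continuous in $v$ and real for $k\le r$, at which $h_{k,v}=v_k$.
\begin{proof}
Let $k\le r$. The definition of $t_k$ gives $|C_k|=t_k+\sqrt{v_k}$. The map $\psi$ is a diffeomorphism of $\R\cup\{\infty\}$ onto $\T$. So $|C_k+t_k\psi|^2$ has a non-degenerate minimum, equal to $v_k$, at the point $\xi_k$ where $\psi=-C_k/|C_k|$. This value of $\psi$ has negative real part, while $\psi(\infty)=1$. Its imaginary part is non-negative, since $\im C_k=(t_1+\dots+t_{k-1})\im\bar\omega^2\le0$, while $\psi(0)=\bar\omega^2$ has negative imaginary part. Thus $\xi_k\in\R\setminus\{0\}$.

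For $k>r$ the zeros of $h_{k,v}'$ are the two distinct roots $a_k/(a_k\pm ib_k)$ of $a_k^2(\xi-1)^2+b_k^2\xi^2$. At $\xi_k=a_k/(a_k+ib_k)$ the value of $h_{k,v}$ is $1+R_k(a_k+ib_k)^2=v_k$.
\end{proof}

Choose small closed discs $\Delta_k\subset\Omega_k$ centered at $\xi_k(v^0)$. Shrink $\mathcal B$ for the last time, so that $\xi_k(v)$ is interior to $\Delta_k$ and is the only zero of $h'_{k,v}$ in $\Delta_k$. Let $\Delta_k'\subset\Omega_k$ be slightly larger concentric closed discs.

\claim{2} There is $\eta>0$ with the following property. Let $\tilde h_{k,v}$ be holomorphic near $\Delta_k'$, continuous in $v\in\mathcal B$, and real on the real axis for $k\le r$. If $|\tilde h_{k,v}-h_{k,v}|<\eta$ on $\Delta'_k$ for all $k$ and $v$, then for some $v$ each $\tilde h_{k,v}$ has a critical point in $\Delta_k$ with value $\beta_k$. This point is real for $k\le r$.
\begin{proof}
Use Cauchy's estimates, Rouch\'e's theorem and the compactness of $\mathcal B$. For small $\eta$ the function $\tilde h_{k,v}'$ has exactly one zero $\tilde\xi_k(v)$ in $\Delta_k$. This zero is simple and continuous in $v$, and it tends to $\xi_k(v)$ uniformly as $\eta\to0$. For $k\le r$ it is real, by uniqueness and symmetry. So
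$$V(v)=\big(\tilde h_{k,v}(\tilde\xi_k(v))\big)_k$$
is a continuous map $\mathcal B\to\R^r\times\C^s$, uniformly close to the identity. For small $\eta$ the map $v\mapsto v^0+v-V(v)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $V(v)=v^0$.
\end{proof}

Put $B_p=\overline{m_p(z)}\,m_p$. For small $\varepsilon>0$ define
$$G=1+\sum_{j\le r}t_j(B_{\omega+i\varepsilon^j}-1)+\varepsilon\sum_{j>r}\big(a_j^2(B_{p_j}-1)+b_j^2(B_{p_j+i\varepsilon}-1)\big),$$
and introduce the local coordinates
$$\varphi_k(\xi)=\omega e^{i\varepsilon^k\xi}\quad(k\le r),\qquad\varphi_k(\xi)=\frac1{\bar p_k-i\varepsilon\xi}\quad(k>r).$$

\claim{3} As $\varepsilon\to0$, we have $(GG^*)\circ\varphi_k\to h_{k,v}$ uniformly for $\xi\in\Delta_k'$ and $v\in\mathcal B$.
\begin{proof}
As $p\to\omega$, the function $m_p$ tends to the constant $-\omega$ locally uniformly on $\C\setminus\{\omega\}$. In particular $m_p(z)\to-\omega$, and $B_p\to1$ locally uniformly on $\C\setminus\{\omega\}$.

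Let $j,k\le r$. Expanding the numerator and the denominator of $m_p$ for $p=\omega+i\varepsilon^j$, we get
\begin{equation}\label{e:blow}
B_p(\varphi_k(\xi))=(1+o(1))\,\frac{\varepsilon^k\xi-\varepsilon^j\bar\omega+O(\varepsilon^{2k})}{\varepsilon^k\xi-\varepsilon^j\omega+O(\varepsilon^{2k}+\varepsilon^{j+k})}.
\end{equation}
On $\Delta'_k$ this tends to $\bar\omega^2$ if $j<k$, to $\psi(\xi)$ if $j=k$, and to $1$ if $j>k$. The second sum in $G$ contributes $O(\varepsilon)$. Hence $G\circ\varphi_k\to A_{k-1}+t_k(\psi-1)=g_{k,v}$. Since $G^*(\varphi_k(\xi))=\overline{G(\varphi_k(\bar\xi))}$, the claim follows for $k\le r$.

Let $k>r$ and $\zeta=\varphi_k(\xi)$. For $p=p_k+i\varepsilon y$ with $y\in\{0,1\}$ we have
\begin{equation}\label{e:blow2}
m_p(\zeta)=\frac{p/\zeta-1}{\bar p-1/\zeta}=\frac{|p_k|^2-1+O(\varepsilon)}{i\varepsilon(\xi-y)} .
\end{equation}
So $\varepsilon B_p(\zeta)\to R_k/(\xi-y)$. The terms of $G$ with $j\ne k$ tend to $0$, because $\zeta\to1/\bar p_k$. Thus $G\circ\varphi_k\to h_{k,v}$. Finally, $1/\bar\zeta\to p_k$, a point outside the closed unit disc, so $G^*\circ\varphi_k\to1$.
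\end{proof}

Let $P$ consist of the $r+2s$ points which occur in $G$, together with $n-r-2s$ further points of $J\setminus\{p_k:k>r\}$ chosen independently of $\varepsilon$. Fix $\varepsilon$ so small that the following conditions hold.
\begin{enumerate}
\item The $n$ points are distinct and lie in $J$.
\item The error in Claim 3 is less than $\eta/2$.
\item The compact sets $\varphi_k(\Delta_k')$ avoid $0$, $p$ and $1/\bar p$ for all $p\in P$ (see (\ref{e:blow}) and (\ref{e:blow2})). For $k>r$ they lie in the open unit disc.
\item The sum $T$ of the coefficients of the functions $B_p$ in $G$ is less than $1$ on $\mathcal B$.
\end{enumerate}
Give the pair $\{x_p,y_p\}$ the weight equal to the coefficient of $B_p$ in $G$. Give $\{x_0,w\}$ the weight $(1-T)/(4\kappa^2)$, and give the other pairs weight $0$. These weights are non-negative and continuous in $v$. By (\ref{e:G}), their image under $S_z$ has the function $G$.

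Now move the points of $P$ to nearby rational points, independently of $v$. Add a small positive constant to all weights, and then divide them by $\sum t_{xy}d(x,y)^2$. We obtain positive vectors $u_v$, continuous in $v$, with $G_{u_v}(z)=1$. If the changes are small enough, then (3) persists, and by (\ref{e:G}) the functions $\tilde h_{k,v}=H_{u_v}\circ\varphi_k$ satisfy the hypotheses of Claim 2. Since $\varphi_k'$ does not vanish, that claim provides the required $u$ and $\zeta_k$.
\end{proof}

\section{Realization of norms and fields}\label{s:real}

Let $M\subseteq\R$ be an extension of $K$ of finite degree $N$, and let $\Sigma$ be the set of its embeddings into $\C$. For $\sigma\in\Sigma$ let $\bar\sigma\in\Sigma$ be the complex conjugate embedding. Extend every element of $\Sigma$ to $M(\theta)$ by fixing $\theta$. These are the $N$ embeddings of $M(\theta)$ over $\F$, and
\begin{equation}\label{e:bar}
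\sigma(\bar\gamma)=\overline{\bar\sigma(\gamma)}\qquad\forall\gamma\in M(\theta).
\end{equation}
Put
$$\mathcal A=\{y\in\C^\Sigma:\ y_{\bar\sigma}=\overline{y_\sigma}\ \ \forall\sigma\},\qquad\mathcal T=\{y\in\C^\Sigma:\ y_\sigma\overline{y_{\bar\sigma}}=1\ \ \forall\sigma\}.$$
We need two standard instances of weak approximation.

\begin{lemma}\label{l:wa}
Under the map $\gamma\mapsto(\sigma\gamma)_\sigma$, the field $M$ has dense image in $\mathcal A$, and the group $M(\theta)\cap\T$ has dense image in $\mathcal T$.
\end{lemma}
\begin{proof}
For a basis $(e_j)$ of $M$ over $K$, the matrix $(\sigma e_j)$ is invertible. So the basis is mapped to a real basis of $\mathcal A$, which gives the first assertion. By (\ref{e:bar}), the image of $M(\theta)\cap\T$ lies in $\mathcal T$. The points $y\in\mathcal T$ with no coordinate equal to $1$ are dense. For such a point the numbers $\theta(y_\sigma+1)/(y_\sigma-1)$ form an element of $\mathcal A$. Approximate it by $a\in M$. Then $(a+\theta)/(a-\theta)\in M(\theta)\cap\T$ approximates $y$.
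\end{proof}

\begin{thm}[Realization Theorem]\label{t:real}
For $\alpha>0$ the following conditions are equivalent:
\begin{enumerate}
\item $\alpha=\|u\|$ for some $u\in L^0_\F(X)$, where $X$ is a metric space with distances in $K$.
\item $\alpha=\|u\|$ for some $u\in L^0_\F(X)$, where $X$ is an ultra-metric space with integer distances.
\item $\alpha$ is admissible.
\end{enumerate}
Moreover, in (2) one can arrange that $X$ has $4[K(\alpha^2):K]+1$ points, that $u$ has a unique optimal plan, and that the entries of this plan generate $\F(\alpha^2)$ over $\F$.
\end{thm}
\begin{proof}
The implication (2) $\Rightarrow$ (1) is trivial, and (1) $\Rightarrow$ (3) is Theorem \ref{t:nec}.

Let $\alpha$ be admissible. Put $\beta=\alpha^2$ and use the notation above with $M=K(\beta)$. By (A1) and (A2), the real numbers among the $\sigma\beta/\beta$, $\sigma\ne\mathrm{id}$, are distinct elements of $(0,1)$. Apply Proposition \ref{p:crit} to them and to one number from each conjugate pair of non-real $\sigma\beta/\beta$. Here $r+2s=N-1$, and we take $n=2N-1$. So $X_P$ has $4N+1$ points. Multiplying the resulting vector by $\alpha$, we get a positive vector $u_0$ with $G_{u_0}(z)=\alpha$.

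Write $G=G_{u_0}$, $H=H_{u_0}$ and $\Lambda(\zeta)=\zeta G'(\zeta)/G(\zeta)$. Then
\begin{equation}\label{e:log}
\zeta H'(\zeta)/H(\zeta)=\Lambda(\zeta)-\overline{\Lambda(1/\bar\zeta)} .
\end{equation}
By Lemma \ref{l:G}.2, $z$ is a critical point of $H$, with value $\beta$. Since $H=H^*$, the reflection $\zeta\mapsto1/\bar\zeta$ preserves critical points and conjugates their values. We therefore have a point $(\zeta_\sigma)\in\mathcal T$ with
$$\zeta_{\mathrm{id}}=z,\qquad H(\zeta_\sigma)=\sigma\beta,\qquad H'(\zeta_\sigma)=0\qquad\forall\sigma\in\Sigma .$$
The $\zeta_\sigma$ are distinct, because their values are. None of them is a pole $1/\bar p$.

\claim{1} There are $\tau,\gamma\in M(\theta)$ and $\ell\in M$ with $|\tau|=1$ and $|\gamma|=\alpha$, such that $(\sigma\tau,\sigma\gamma,\sigma\ell)$ is arbitrarily close to $(\zeta_\sigma,G(\zeta_\sigma),\Lambda(\zeta_\sigma))$ for all $\sigma$. We may assume that the numbers $\sigma(\tau^2)$ are distinct.
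\begin{proof}
The points of $\mathcal T$ whose coordinates have distinct squares form a dense open set, so Lemma \ref{l:wa} provides $\tau$. By (\ref{e:log}), $(\Lambda(\zeta_\sigma))_\sigma\in\mathcal A$, so the lemma also provides $\ell$. By (A2) there is $\gamma_0\in M(\theta)$ with $\gamma_0\bar\gamma_0=\beta$. Using (\ref{e:bar}) we get
$$\sigma(\gamma_0)\overline{\bar\sigma(\gamma_0)}=\sigma\beta=H(\zeta_\sigma)=G(\zeta_\sigma)\overline{G(\zeta_{\bar\sigma})}.$$
Thus $(G(\zeta_\sigma)/\sigma\gamma_0)_\sigma\in\mathcal T$. Approximate this point by $\rho\in M(\theta)\cap\T$ and put $\gamma=\rho\gamma_0$.
\end{proof}

Let $W$ be the set of all $u\in L^0_\C(X_P)$ which satisfy
\begin{equation}\label{e:sys}
G_u(\sigma\tau)=\sigma\gamma,\qquad(\sigma\tau)\,G_u'(\sigma\tau)=\sigma(\ell\gamma)\qquad\forall\sigma\in\Sigma .
\end{equation}
These are $2N$ linear equations in the numbers $\overline{\lambda_x}$. Fix a point $p\in P$.

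\claim{2} If the approximation in Claim 1 is close enough, then $W$ meets any prescribed neighborhood of $u_0$. The set $W\cap L^0_\F(X_P)$ is dense in $W$, and the coefficient $\lambda_{y_p}$ takes all complex values on $W$.
\begin{proof}
A polynomial of degree at most $2N-1$ can take arbitrary values and first derivatives at $N$ distinct points. By Lemma \ref{l:G}.1, the system (\ref{e:sys}) therefore has rank $2N$, even on the subspace $\lambda_{y_p}=0$. This proves the last assertion.

The system with $(\zeta_\sigma,G(\zeta_\sigma),\Lambda(\zeta_\sigma))$ in place of $(\sigma\tau,\sigma\gamma,\sigma\ell)$ also has rank $2N$, and $u_0$ solves it. A small perturbation of a linear system with independent rows has a solution near the given one. This proves the first assertion.

The points of $P$ are rational, so the rational functions $\zeta\mapsto f_\zeta(x)$ have coefficients in $\F$. Hence the two equations indexed by $\sigma$ are obtained from those indexed by $\mathrm{id}$ by applying $\sigma$ to their coefficients and right-hand sides, which lie in $M(\theta)$. Expand these in a basis $(e_j)$ of $M(\theta)$ over $\F$. Since $(\sigma e_j)$ is invertible, (\ref{e:sys}) is equivalent to a system over $\F$. The field $\F$ is dense in $\C$ and invariant under conjugation, so the solutions over $\F$ are dense in $W$.
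\end{proof}

Take $u\in W\cap L^0_\F(X_P)$ close to $u_0$. By (\ref{e:sys}) for $\sigma=\mathrm{id}$, Proposition \ref{p:local} applies to $(u,\tau)$. So $\|u\|=|\gamma|=\alpha$, and (\ref{e:plan}) is the only optimal plan. Written in the real basis $1,\theta$, the equation $S_\tau(t)=u/\bar\gamma$ is a linear system over $M$ with a unique solution. Thus the weights lie in $M$, and the plan has its entries in $M(\theta)=\F(\beta)$.

\claim{3} The vector $u$ can be chosen so that the entry $c=c_{y_px_p}$ generates $M(\theta)$ over $\F$.
\begin{proof}
Put $\lambda=\lambda_{y_p}$, so that $c_{y_py_0}=\lambda-c$. By (\ref{e:wing}) and (\ref{e:plan}),
$$\bar c=\mu c,\qquad\overline{\lambda-c}=\mu\nu(\lambda-c),\qquad\text{where }\ \mu=\frac{\gamma\,\overline{m_p(\tau)}}{\bar\gamma\,m_p(\tau)},\quad\nu=\frac{p}{\bar p\tau^2}.$$
The numbers $\mu,\nu\in M(\theta)$ do not depend on $u$, and $\nu\ne1$ because $\bar p\tau\notin\R$. Adding the two equations we obtain
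$$c=\frac{\nu}{\nu-1}\,\lambda-\frac1{\mu(\nu-1)}\,\bar\lambda .$$
Every $\sigma$ fixes $\lambda$ and $\bar\lambda$, and the numbers $\sigma\nu$ are distinct by Claim 1. So for $\sigma\ne\sigma'$ the difference $\sigma c-\sigma'c$ is given by a non-zero $\R$-linear function of $\lambda$. By Claim 2 we can choose $u$ with $\lambda$ outside the kernels of these finitely many functions. Then $c$ has $N$ distinct conjugates over $\F$.
\end{proof}

Finally, multiply the metric by a common denominator of the distances and divide $u$ by the same integer.
\end{proof}

For $K=\Q$ and $D=1$ this answers Question \ref{q:2}.

\begin{corol}\label{c:fields}
Let $M\subseteq\R$ be any finite extension of $K$. There exist an ultra-metric space $X$ with integer distances and $u\in L^0_\F(X)$ with the following property. For a field $\F\subseteq\F'\subseteq\C$, the infimum defining $\|u\|$ is attained over $\F'$ if and only if $M\subseteq\F'$.
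\end{corol}
\begin{proof}
By Lemma \ref{l:wa} there is a positive $\alpha\in M$ with $|\sigma\alpha|<\alpha$ for all $\sigma\ne\mathrm{id}$. Only the identity fixes $\alpha^2$, so $K(\alpha^2)=M$. Condition (A1) is clear, and (A2) holds with $a=\alpha$, $b=0$. Apply Theorem \ref{t:real}.
\end{proof}

\begin{remark}
For $\F=\Q(i)$ we can multiply $u$ by an integer, so that its coefficients become Gaussian integers. Thus every algebraic number lies in the field generated over $\Q(i)$ by the unique optimal plan of a problem with integer data. In the NA case, on the same spaces, some optimal plan stays in the additive group generated by the coefficients \cite[Section 5]{MS}.
\end{remark}

\section{Min-attaining fields}\label{s:min}

In this section $\F$ is again an arbitrary subfield of $\C$. It need not contain $i$ or be invariant under conjugation. A single triangle forces both properties.

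\begin{lemma}\label{l:tri}
Let $b=\frac12+ih$ with $h\ge1$, and let $X=\{x_1,x_2,x_3\}$ be the ultra-metric space isometric to $\{b,1,0\}\subset\C$. Suppose that $\F\not\subseteq\R$ and that every $u\in L^0_\F(X)$ has an optimal plan over $\F$. Then $\F$ is invariant under conjugation and $b\in\F$.
\end{lemma}
\begin{proof}
Let $f$ send $x_1,x_2,x_3$ to $b,1,0$. All three pairs are tight and $S_f$ is injective. By a dimension count its image is $\{u:\langle u,f\rangle\in\R\}$. For $\mu\in\C$ put
$$u_\mu=x_1+\mu x_2-(1+\mu)x_3,\qquad\gamma=\langle u_\mu,f\rangle=b+\bar\mu .$$
If $\gamma\ne0$, then $u_\mu/\bar\gamma=S_f(t)$ with $t$ continuous in $\mu$. The set of $\mu$ for which all weights are positive is open. It is non-empty: take any positive weights and divide $S_f(t)$ by its coefficient at $x_1$. Remove from this set the line $\gamma\in\R$, and call the remaining open set $U$.

By Lemma \ref{l:dual}.2, for $\mu\in U$ the vector $u_\mu$ has a unique optimal plan. Its entry $c=c(\mu)$ on $(x_1,x_3)$ is a real multiple of $\bar\gamma b$. Its entry $1-c$ on $(x_1,x_2)$ is a real multiple of $\bar\gamma(b-1)=-\bar\gamma\bar b$. The conjugates of these two entries also add up to $1$, which gives
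$$\frac{\bar b}{b}\,c+\frac{b}{\bar b}\,(1-c)=\frac{\bar\gamma}{\gamma}.$$
As $b^2\notin\R$, the entry $c$ is a non-constant affine function of $\bar\gamma/\gamma$.

Let $\mu\in U\cap\F$; such points exist because $\F$ is dense. For small real $y$, the function $y\mapsto c(\mu+y)$ is a non-constant affine function of $(\bar\gamma+y)/(\gamma+y)$. So it is a M\"obius transformation with pole $-\gamma$. By hypothesis it sends all small rationals into $\F$. A M\"obius transformation which sends three points of $\F$ into $\F$ is defined over $\F$. Therefore
$$b+\bar\mu\in\F\qquad\forall\mu\in U\cap\F .$$
Given $\lambda\in\F$, apply this to $\mu$ and to $\mu+\lambda/k$ with a large integer $k$. Subtracting, we get $\bar\lambda\in\F$. In particular $\bar\mu\in\F$, and so $b\in\F$.
\end{proof}

We can now answer Question \ref{q:1}.

\begin{thm}[Archimedean Min-attaining Theorem]\label{t:min}
For a subfield $\F$ of $\C$ the following conditions are equivalent:
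\begin{enumerate}
\item The infimum in (\ref{e:norm}) is attained for every metric space $X$ with rational distances and every $u\in L^0_\F(X)$.
\item It is attained for every ultra-metric space $X$ with integer distances and every $u\in L^0_\F(X)$.
\item Either $\F\subseteq\R$, or $\F$ is algebraically closed and invariant under complex conjugation.
\end{enumerate}
\end{thm}
\begin{proof}
(1) $\Rightarrow$ (2) is trivial.

(2) $\Rightarrow$ (3): Suppose that $\F\not\subseteq\R$. Apply Lemma \ref{l:tri} with $h=\frac65$; up to scale, the triangle has sides $13,13,10$. We get $\F=K(i)$, where $K=\F\cap\R$. By Corollary \ref{c:fields} with $D=1$ and $\F'=\F$, the field $K$ has no proper finite extension inside $\R$. So $K$ is real closed and $K(i)$ is algebraically closed.

(3) $\Rightarrow$ (1): For $\F\subseteq\R$ this follows from the known $G$-value property \cite[Section 5.1]{MS}. We recall a short argument. Take a real optimal plan with minimal support. If the support contained a cycle, we could add a multiple of the unit flow around it. The cost is affine in this multiple until some entry vanishes, and hence constant by optimality. This contradicts minimality. So the support is a forest, and every entry is a sum of coefficients of $u$.

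In the other case $\F=K(i)$, where $K=\F\cap\R$ is real closed. The plans of minimal cost form a non-empty semialgebraic set defined over $K$. By the Tarski--Seidenberg principle one of them has its entries in $\F$.
\end{proof}

\begin{corol}
The field of all algebraic numbers is the smallest non-real subfield of $\C$ which satisfies the conditions of Theorem \ref{t:min}.
\end{corol}

\begin{remark}\label{r:realdist}
Suppose that arbitrary real distances are allowed. By Lemma \ref{l:tri}, a non-real field over which the infimum is always attained contains $\frac12+ih$ for all $h\ge1$, and so equals $\C$. In that version of the question the answer consists of $\C$ and the subfields of $\R$.
\end{remark}

\section{Some open problems}

\begin{enumerate}
\item The number of different distances in our spaces grows with the degree of $\beta$. Does Theorem \ref{t:min} remain true if condition (2) is imposed only on spaces in which all non-zero distances equal $1$?
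\item Which numbers are Kantorovich norms for coefficients in $\Q^k$ with the Euclidean norm, $k\ge3$? A natural guess is Definition \ref{d:adm} with a sum of $k$ squares in (A2).
\item The valuations $|\cdot|^s$, $0<s<1$, on subfields of $\C$ lead to non-convex problems, which we have not treated. Over which non-real fields is the infimum attained for them?
\end{enumerate}

\end{document}
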